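# Decay and preservation of coherence in deep chains of finite populations of spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chains of adapting neuronal populations can act as band-pass information filters, and in linear response theory the pass band can survive to any depth. We ask how deep a spiking chain can be if each of its $L$ layers has at most $N$ neurons. We consider escape-noise neurons coupled within and between adjacent layers, with uniform bounds on hazards and kernels. For every such network in a stationary state, we prove that the stimulus–response coherence, integrated over a fixed band of nonzero frequencies, is $O(N^2/\log L)$. Reconstructing a signal with a fixed linear filter requires $N$ to grow at least like $\log L$. Conversely, finely tuned neurons with piecewise linear hazards and no refractoriness transmit a continuous broadband signal to any given accuracy with polylogarithmic $N$. A feed-forward chain with $N=O(\log^4L)$ suffices if its first layer also receives a rhythm. With feedback connections and a higher power of $\log L$, no rhythm is needed.

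## I. Introduction

Signals in nervous systems and in communication lines pass through sequences of noisy relays. A relay can restore the amplitude of a signal by comparing it with a threshold. Restoring its timing is harder, because the relay has no absolute time to compare with.

Deger, Schwalger, Naud and Gerstner [1] derived the spectra of coupled, finite populations of adapting neurons. In a chain of three layers they found a band-pass coherence that sharpens with depth. Their linear theory can be continued to any number of layers, and it then predicts a positive limiting coherence wherever the gain per layer exceeds one. At those frequencies, however, the activity must eventually saturate. Can a saturated network keep a pass band indefinitely? If not, how must the populations grow with depth?

Later mesoscopic equations [2] and studies of synfire chains [3] do not give bounds valid for all architectures. For linear transmission with a limited dynamic range, the width must grow in proportion to the depth [4]. Error-correcting neurons need only a logarithmic width [5], but that result assumes synchronous updates, which give every layer a perfect clock. Jitter accumulation has been analyzed for specific chains of repeaters [6], and signal loss for Gaussian averaging on grids [7]. Noise alone does not imply forgetting, since suitable nonlinear one-dimensional systems remember forever [8].

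Here we show that the coherence decays with depth in a large class of spiking networks, which includes the model of Ref. [1]. The proof uses no linearization, quasi-renewal approximation or large-$N$ limit. We also construct networks in this class that carry a broadband signal with polylogarithmically many neurons per layer.

The decay is a Mermin–Wagner effect [9] in the plane spanned by depth and time. Slowly varying translations were used for Gibbs point processes in Ref. [10], and configuration-dependent ones for discontinuous potentials in Ref. [11]. Time changes exclude periodic states of one-dimensional particle systems [12], and the logarithm has a counterpart in first-passage percolation [13]. We adapt these ideas to driven networks by integration by parts in the spike times [14]. Our constructions combine restoration by thresholds [15] with a new transmission line, which we analyze by the commutator method of hypocoercivity [16].

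We first define the networks and discuss the linear theory. We then state the bounds and describe the constructions. The proofs are given in the appendices.

## II. Results

### A. Chains of escape-noise neurons.

Consider layers $k=1,\dots,L$, with $L\ge3$, of at most $N$ neurons each. Neuron $i$ has spike train $s_i$, last spike time $\hat t_i$, and hazard

$$\rho_i(t)=\mathbf 1\{t-\hat t_i>\tau_i\}\,f_i(h_i(t)),\qquad h_i=\sum_jK_{ij}*s_j+I_i .\tag{1}$$

We call the chain *admissible*, with constant $W\ge1$, if the following conditions hold.

1. Each $f_i$ has Lipschitz constant at most $W$ and satisfies $W^{-1}\le f_i\le W$. The refractory periods satisfy $0\le\tau_i\le W$.
2. The kernels are causal, vanish at infinity, and connect only neurons in the same or adjacent layers. Their variation, jumps included, satisfies
$$\sum_j\int_{[0,\infty)}(1+s)\,|\mathrm dK_{ij}(s)|\le W\quad\text{for every }i.\tag{2}$$
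3. The inputs $I_i$ are locally integrable and vanish outside layer 1.

The network runs for all times, and Eq. (1) holds conditionally on the entire stimulus. We write $\langle\cdot\rangle_I$ and $\mathrm{Var}_I$ for averages at fixed stimulus. The output is the activity $A=|\mathcal P|^{-1}\sum_{i\in\mathcal P}s_i$ of any population $\mathcal P$ in layer $L$. Filters $g$ are smooth and compactly supported, and $\|\cdot\|$ is the $L^2$ norm in time. The constants $c,C>0$ may change from line to line but never depend on $N$ or $L$.

The feed-forward chain of Ref. [1], with its absolute refractory period taken as exact, is covered. There $K_{ij}=w_{ij}\kappa-\delta_{ij}\eta$, where $\kappa$ is the membrane filter and $\eta$ the threshold kernel, and $\sum_j|w_{ij}|$ does not depend on $N$. Refractoriness bounds the network's contribution to $h_i$, so the exponential hazard can be truncated without changing the dynamics. If the external current is unbounded, we count the spikes of the first layer as part of the stimulus to the remaining layers. Condition (2) also allows any bounded, monotone, integrable adaptation kernel.

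### B. Depth in linear response theory.

Let $\Gamma=|\tilde C_{\xi A}|^2/(\tilde C_\xi\tilde C_A)$ be the coherence between a signal $\xi$ and the output. Take one population per layer, all at the same working point, with transfer function $G(\omega)$ between layers. In the theory of Ref. [1], each layer adds independent noise with the same spectrum. The coherence $\Gamma_L$ at depth $L$ therefore obeys

$$\frac{1-\Gamma_L}{\Gamma_L}=\frac{1-\Gamma_1}{\Gamma_1}\sum_{k=0}^{L-1}|G|^{-2k}.\tag{3}$$

The sum converges where $|G|>1$, but the signal power then grows exponentially.

Suppose instead that the signal spectra $S_k$ have uniformly bounded integrals over a band, and that each layer adds noise of density at least $c/N$. Then $(1-\Gamma_L)/\Gamma_L\ge(c/N)\sum_kS_k^{-1}\ge cL^2/(N\sum_kS_k)$. The integrated coherence is thus $O(N/L)$. Neither calculation tells us what a nonlinear network can do.

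### C. Loss of stimulus locking.

Away from layer 1, Eq. (1) is invariant under time shifts. Displacing the spikes of layer $k$ by a slowly varying amount $\phi_k(t)$ should therefore change their likelihood very little. For compactly supported Lipschitz functions $\phi_k$ with $\phi_1=0$, define

$$\mathcal E(\phi)=\sum_{k=1}^L\|\dot\phi_k\|^2+\sum_{k=1}^{L-1}\|\phi_{k+1}-\phi_k\|^2 .\tag{4}$$

For $F=\int gA\,\mathrm dt$ and every $\gamma\ge\gamma_0$, we find (see Appendix A)

$$\Big|\int\dot g\,\phi_L\langle A\rangle_I\,\mathrm dt\Big|\le C\sqrt{\mathcal E(\phi)}\,\Big[\sqrt{\gamma N\,\mathrm{Var}_IF}+\frac{\|\dot g\|}{\sqrt\gamma}\Big],\tag{5}$$

where $C$ and $\gamma_0$ depend only on $W$. The energy (4) is two-dimensional, so a unit displacement of the output costs only $O(1/\log L)$. This limits how fast the trial-averaged response can change.

**Theorem 1.** *Let $g$ be supported in an interval of length at most $\sqrt L$. Put $m(t)=\langle(g*A)(t)\rangle_I$ and $\sigma^2(t)=\mathrm{Var}_I(g*A)(t)$. For every admissible chain, stimulus and time,*

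$$\dot m(t)^2\le\frac{C}{\log L}\big[N\sigma^2(t)+\|\dot g\|^2\big],\tag{6}$$

*with $C$ depending only on $W$. For suitable fixed $W$ and $g$, the bound is attained up to a constant factor for every large $L$ and all $N\ge N_0(L)$.*

The bound is proved in Appendix B and its sharpness in Appendix D. The ratio $\sigma/|\dot m|$ is the timing jitter of the response. Whenever the first term in the bracket dominates, the jitter is at least of order $\sqrt{\log L/N}$.

### D. Decay of the coherence.

Let stimulus and spikes now be jointly stationary, and let $\xi$ be a stationary signal determined by the stimulus. Spectral densities refer to the absolutely continuous parts of the spectra, and we set $\Gamma=0$ where $\tilde C_\xi=0$.

**Theorem 2.** *For $0<\omega_1<\omega_2<\infty$, every stationary admissible chain satisfies*

$$\int_{\omega_1}^{\omega_2}\frac{\Gamma(\omega)}{1-\Gamma(\omega)}\,\mathrm d\omega\le\frac{CN^2}{\log L},\tag{7}$$

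*with $C$ depending only on $W$, $\omega_1$ and $\omega_2$.*

The proof is in Appendix B. Since $-\ln(1-\Gamma)\le\Gamma/(1-\Gamma)$, the same bound applies to the band's contribution to the information estimate used in Ref. [1]. Since $\Gamma\le1$, it also follows that $\int_0^{\omega_2}\Gamma\,\mathrm d\omega\to0$ as $L\to\infty$ at fixed $N$. No admissible choice of gains, adaptation or feedback produces the permanent pass band suggested by Eq. (3).

### E. Transmission with small populations.

We say that a stationary chain *transmits* $\xi$ with filter $g$ and error $\varepsilon$ if, for some latency $t_L$ and offset $b$,

$$\big\langle[(g*A)(t+t_L)-b-\xi(t)]^2\big\rangle\le\varepsilon .\tag{8}$$

This implies $\int(1-\Gamma)\tilde C_\xi\,\mathrm d\omega/2\pi\le\varepsilon$. For small $\varepsilon$, the coherence is then near one over most of the signal's spectrum.

**Theorem 3.** *Let $\xi$ be stationary, with zero mean, unit variance, continuous paths and a spectral density. Let $0<\varepsilon<1/2$. The following hold for all large $L$.*

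*(a) For fixed $W$ and $g$, every admissible chain that transmits $\xi$ has $N\ge c\log L$, whatever else its first layer receives.*

*(b) There are $W$, $g$ and $\omega_0$, independent of $L$, such that an admissible feed-forward chain with $N\le C\log^4L$ transmits $\xi$. Its first layer receives $\xi$ and a sinusoid of frequency $\omega_0$ with independent uniform phase.*

*(c) If connections within layers and to the preceding layer are also used, (b) holds without the sinusoid and with $N\le(\log L)^{C_0}$, where $C_0$ is an absolute constant.*

*The networks in (b) and (c) have piecewise linear $f_i$ and $\tau_i=0$.*

Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix D. The networks quantize the signal and restore it in every layer at times set by a rhythm. The main difficulty is to keep this rhythm in phase along the whole chain.

### F. A low-noise line for a rhythm.

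Take the period of the rhythm as the time unit, and write $\tilde\psi(\omega)=\int\psi(t)e^{-i\omega t}\mathrm dt$. Fix a smooth, even, compactly supported real kernel $\psi$ with $|\tilde\psi|\le1$, $\tilde\psi(2\pi)=1$, and $|\tilde\psi(p\pi)|<1$ for all integers $p\ne\pm2$.

Each stage of the line has populations $m=0,\dots,M$, where $M=\lceil2\log_2L\rceil$. With unit vectors $\mathbf e_m$, let

$$\mathbf a=\sum_{m<M}\sqrt{m+1}\,\mathbf e_m\mathbf e_{m+1}^T,\qquad\mathbf H=\frac{\mathbf a+\mathbf a^T}{4\sqrt M},\qquad\mathbf D=\mathrm{diag}(d_m),\quad d_m=2^{m-M-1}.$$

Successive stages are coupled by the real tridiagonal kernel $\mathbf K(t)$ with

$$\tilde{\mathbf K}(\omega)=e^{-i\omega\Delta}\,\tilde\psi(\omega)\,(\mathbf 1-\mathbf D)(\cos\omega+i\mathbf H\sin\omega).\tag{9}$$

The fixed integer delay $\Delta\ge2$ is chosen so that $\mathbf K$ is supported in $(0,2\Delta)$.

The rhythm travels in population 0 almost without loss. A fluctuation detuned by $\nu$ is carried by $\mathbf H$ to populations with stronger damping, and is absorbed within about $M/|\nu|$ stages. In a single population with unit peak gain it would last at least of order $\nu^{-2}$ stages. As a result, the $j$-fold convolutions $\mathbf K^{*j}$ satisfy (see Appendix C)

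$$\sum_{j=1}^{L^2}\int|\mathbf e_m^T\mathbf K^{*j}(t)|^2\,\mathrm dt\le CM^2\quad\text{for every }m.\tag{10}$$

With $n$ neurons per population, the accumulated noise variance is thus $O(\log^2L/n)$. This holds in every population of every stage, so the whole line can be kept out of saturation.

## III. Conclusions

An admissible chain of fixed width cannot keep a pass band to arbitrary depth. The cost of depth is nevertheless far smaller than linear theory suggests. In the class of all admissible chains, with $W$ large enough, the width needed to transmit a signal lies between $c\log L$ and a fixed power of $\log L$.

These results are asymptotic, and the constants are too large to constrain the three-layer simulations of Ref. [1]. The bounds concern stimulus locking and coherence. They do not bound the full mutual information, which might survive in a randomly delayed copy of the signal. The constructions need finely tuned weights, and we have not realized them with exponential hazards. The exact power of $\log L$ remains open, as does the width needed by a strictly feed-forward chain without a rhythm.

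## Appendix A: Detailed derivation of Eq. (5)

We fix the stimulus and omit the subscript $I$. By mollification we may take the $\phi_k$ smooth. We write $\phi_i$ for the function of the layer containing neuron $i$, and choose an interval $(t_0,t_1)$ containing the supports of $g$ and all $\phi_k$.

**Smoothing.** Keep the spikes before $t_0$. After $t_0$, replace $f_i$, $I_i$ and $K_{ij}$ by smooth approximations that converge uniformly, in $L^1(t_0,t_1)$, and in $L^1$, respectively. Take the new kernels compactly supported in $(0,\infty)$. Truncation and mollification achieve this with $2W$ in place of $W$.

Generate both networks by thinning the same Poisson processes. The probability that they differ before $t_1$ is at most $\sum_i\int_{t_0}^{t_1}\langle|\rho_i-\rho_i'|\rangle\mathrm dt$, where the original and smoothed hazards are both evaluated on the original spikes. This tends to zero. Spike counts are dominated by Poisson variables, so both sides of Eq. (5) converge. It therefore suffices to treat the smoothed network, with final constants that depend only on $W$.

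**Spike velocities.** We assign a velocity $v_y$ to each spike $y$ at time $t_y$, with $v_y=0$ before $t_0$. An *active interval* of neuron $i$ starts at $t_0$, if the neuron is not refractory then, or at the end of a refractory period. It ends at the neuron's next spike or at $t_1$.

Put $r_i=f_i(h_i)$, and write $K_{iy}$ for the kernel from the neuron that emitted $y$. On each active interval, let $V_i$ solve

$$\partial_t(r_iV_i)-f_i'(h_i)\sum_y\dot K_{iy}(t-t_y)\,v_y=r_iu_i,\qquad u_i=\dot\phi_i-\gamma(V_i-\phi_i).\tag{A1}$$

The initial value is $V_i(t_0)=0$, or $V_i(t_x+\tau_i)=v_x$ after a spike $x$ of neuron $i$. The spike $x'$ that ends the interval receives $v_{x'}=V_i(t_{x'})$. Thus $V_i$ and $u_i$ are predictable.

The kernels vanish on some interval $[0,\delta_0]$. In a time slab of length $\delta_0$, the forcing in Eq. (A1) involves only velocities from earlier slabs, and each restart multiplies a bound on $|V_i|$ by at most a constant. Hence $|V_i|\le C_1^{n+1}$, where $n$ counts the spikes in a bounded window and $C_1$ may depend on all the smoothed data. Since $n$ has all exponential moments, the expectations below are finite.

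**Integration by parts.** Condition on the past before $t_0$. For given spike counts, the spike times have density

$$p=\prod_xr_{i(x)}(t_x)\,\exp\Big(-\sum_i\int_{t_0}^{t_1}\rho_i\,\mathrm dt\Big)$$

on a polytope defined by their order and the refractory periods. The field $pv$ is Lipschitz on this polytope.

For a spike $x$ of neuron $i$, causality gives $\partial v_x/\partial t_x=\dot V_i(t_x)$. By Eq. (A1),

$$\frac{\partial v_x}{\partial t_x}+v\cdot\nabla\log r_i(t_x)=u_i(t_x).$$

If both ends of an active interval move with velocity $V_i$, Eq. (A1) also gives $v\cdot\nabla\int r_i\,\mathrm dt=\int r_iu_i\,\mathrm dt$ over that interval. The only exception is the fixed end $t_1$. Therefore

$$\frac{\mathrm{div}(pv)}p=Z+\sum_i\rho_i(t_1)V_i(t_1),\qquad Z=\sum_i\int_{t_0}^{t_1}u_i\,(s_i-\rho_i)\,\mathrm dt .\tag{A2}$$

Apply the divergence theorem to $Fpv$ and sum over spike counts. There are three kinds of faces.

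- If a neuron's first spike is at its earliest allowed time, its velocity is zero and there is no flux.
- If two successive spikes are exactly $\tau_i$ apart, their velocities agree and there is no flux.
- If the last spike of neuron $i$ is at $t_1$, then $p$ is $\rho_i(t_1)$ times the density without that spike. These faces contribute $\langle F\rho_i(t_1)V_i(t_1)\rangle$.

The last contributions cancel the boundary terms in Eq. (A2), leaving

$$\frac1{|\mathcal P|}\sum_{i\in\mathcal P}\Big\langle\int\dot g\,V_i\,\rho_i\,\mathrm dt\Big\rangle=-\langle FZ\rangle .\tag{A3}$$

Here $Z$ is a martingale integral, with $\langle Z\rangle=0$ and $\langle Z^2\rangle=\sum_i\langle\int\rho_iu_i^2\,\mathrm dt\rangle$.

**Size of the correction.** Let $w_i=V_i-\phi_i$ on active intervals and $w_i=0$ elsewhere. Since $\phi_i\dot I_i=0$, Eq. (A1) becomes

$$(\partial_t+\gamma)(r_iw_i)=f_i'(h_i)\sum_y\dot K_{iy}(t-t_y)\,[v_y-\phi_i(t)].$$

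Put $E(t)=e^{-\gamma t}\mathbf 1\{t\ge0\}$. Let $\nu_{ij}$ be the measure $|\mathrm dK_{ij}|$, with a unit mass added at $\tau_i$ when $j=i$. Solving the equation, with the added mass accounting for the initial value, gives

$$|w_i(t)|\le C\sum_j\int\nu_{ij}(\mathrm ds)\sum_{y\text{ of }j}E(t-s-t_y)\,|v_y-\phi_i(t_y+s)|.\tag{A4}$$

Write $\|b\|_*^2=\langle\|b\|^2\rangle$. For predictable $b$, split $s_j=(s_j-\rho_j)+\rho_j$. The martingale isometry and Young's inequality then give, for $\gamma\ge1$,

$$\|E*(bs_j)\|_*\le C\gamma^{-1/2}\|b\|_* .$$

In Eq. (A4) we use $b(t)=|w_j(t)|+|\phi_j(t)-\phi_i(t+s)|$, which satisfies

$$\|b\|_*\le\|w_j\|_*+\|\phi_j-\phi_i\|+s\|\dot\phi_i\|.$$

Let $\mu_k$ be the largest $\|w_i\|_*$ in layer $k$. Minkowski's inequality and Eq. (2) yield

$$\mu_k\le C\gamma^{-1/2}\Big[\|\dot\phi_k\|+\sum_{|l-k|\le1}\big(\mu_l+\|\phi_l-\phi_k\|\big)\Big].$$

Square this and sum over $k$. For $\gamma\ge\gamma_0(W)$ the $\mu_l$ can be absorbed on the left, so $\sum_k\mu_k^2\le C\mathcal E/\gamma$. Consequently,

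$$\langle Z^2\rangle\le CN\sum_k\big(\|\dot\phi_k\|^2+\gamma^2\mu_k^2\big)\le C\gamma N\mathcal E .$$

Replacing $V_i$ by $\phi_L$ in Eq. (A3) costs at most $C\|\dot g\|\mu_L$. Moreover, $\langle FZ\rangle^2\le\langle Z^2\rangle\,\mathrm{Var}\,F$. This proves Eq. (5). ∎

## Appendix B: Detailed derivation of Eqs. (6) and (7) and Theorem 3(a)

**Equation (6).** Apply Eq. (5) to $t'\mapsto g(t-t')$, with the time origin chosen so that its support lies in $[-\sqrt L,\sqrt L]$. Set $\phi_k(t')=\Phi(L-k+|t'|)$. Here $\Phi(r)$ equals 1 for $r\le\sqrt L$, vanishes for $r\ge L-1$, and is linear in $\log r$ in between. Then $\phi_1=0$, and the left side of Eq. (5) is $|\dot m(t)|$.

Both $|\dot\phi_k|$ and $|\phi_{k+1}-\phi_k|$ are at most $C/(r\log L)$, and they vanish unless $\sqrt L\le r\le L$. At most $2(r+1)$ pairs $(k,t')$ share a value of $r$. Hence

$$\mathcal E(\phi)\le\frac C{\log^2L}\int_{\sqrt L}^L\frac{\mathrm dr}r\le\frac C{\log L}.$$

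Taking $\gamma=\gamma_0$ gives Eq. (6). ∎

**Equation (7).** The processes $\langle A\rangle_I$ and $A-\langle A\rangle_I$ are uncorrelated, and the second is uncorrelated with $\xi$. Denote their spectral densities by $\tilde C_{\rm sig}$ and $\tilde C_{\rm noise}$. The Cauchy–Schwarz inequality for cross-spectra gives

$$\frac{\Gamma}{1-\Gamma}\le\frac{\tilde C_{\rm sig}}{\tilde C_{\rm noise}}.\tag{B1}$$

To bound the numerator, fix a filter with support of length at most 1 and $|\tilde g|\ge1/2$ on the band. Bounded hazards give $\sigma^2\le C$. Averaging Eq. (6) over the stimulus then yields

$$\int_{\omega_1}^{\omega_2}\tilde C_{\rm sig}\,\mathrm d\omega\le CN/\log L .\tag{B2}$$

To bound the denominator, use Eq. (5) with $\phi_L=\dot g$ and all other $\phi_k=0$. Take $g(t)=\sqrt{2/T}\,q(t/T)\cos\omega t$, where $q$ is smooth and compactly supported with $\|q\|=1$. As $T\to\infty$, we have $\|\dot g\|^2\to\omega^2$ and $\mathcal E\to\omega^2+\omega^4$. By Lebesgue's differentiation theorem, $\langle\mathrm{Var}_IF\rangle\to\tilde C_{\rm noise}(\omega)$ for almost every $\omega$.

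The mean rate $A_i$ of a neuron satisfies $A_i\ge W^{-1}(1-A_i\tau_i)$, so $A_i\ge1/(2W)$. Averaging Eq. (5) and using Jensen's inequality therefore gives

$$\frac\omega{2W}\le C\sqrt{1+\omega^2}\,\Big[\sqrt{\gamma N\tilde C_{\rm noise}(\omega)}+\frac\omega{\sqrt\gamma}\Big].$$

With $\gamma$ a large multiple of $1+\omega^2$, this becomes

$$\tilde C_{\rm noise}(\omega)\ge\frac{c\,\omega^2}{N(1+\omega^2)^2}.\tag{B3}$$

Equations (B1)–(B3) imply Eq. (7). ∎

**Theorem 3(a).** Equation (8) implies $\langle\sigma^2\rangle\le\varepsilon$ and $\langle[m(t+t_L)-b-\xi(t)]^2\rangle\le\varepsilon$. Since $\xi$ has a spectral density, $\langle[\xi(T)-\xi(0)]^2\rangle^{1/2}$ tends to $\sqrt2>2\sqrt\varepsilon$. For a fixed large $T$, the triangle inequality and Eq. (6) give

$$c\le\langle[m(T)-m(0)]^2\rangle\le T^2\langle\dot m^2\rangle\le\frac{C(N+\|\dot g\|^2)}{\log L}.$$

Hence $N\ge c\log L$ for large $L$. ∎

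## Appendix C: Detailed derivation of Eq. (10)

To obtain $\psi$, start from a nonzero smooth, even, compactly supported function with zero integral. Rescale time and amplitude so that the largest maximizer of $|\tilde\psi|$ is $2\pi$ and $\tilde\psi(2\pi)=1$. Then multiply $\tilde\psi$ by $\cos^2(\omega/2)$.

Put $\mathsf c=\cos\omega$, $\mathsf s=\sin\omega$ and $\mathbf U=(\mathsf c+i\mathsf s\mathbf H)(\mathbf 1-\mathbf D)$, so that $\tilde{\mathbf K}^T=e^{-i\omega\Delta}\tilde\psi\,\mathbf U$. We show that $\mathbf U$ is a contraction and that, for $|\mathsf s|\ge d_0$,

$$\sum_{j\ge0}|\mathbf U^jx|^2\le\frac{CM}{|\mathsf s|}\,|x|^2\quad\text{for all }x\in\mathbb C^{M+1}.\tag{C1}$$

By a sign change and complex conjugation we may assume $\mathsf c,\mathsf s\ge0$. Let $y=(\mathbf 1-\mathbf D)x$. The matrix $\mathbf H$ is symmetric with norm at most $1/2$, so $|\mathbf Ux|^2\le(1-\frac34\mathsf s^2)|y|^2$. The loss in one step therefore satisfies

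$$\ell(x):=|x|^2-|\mathbf Ux|^2\ge\tfrac34\mathsf s^2|x|^2+\tfrac14x^\dagger\mathbf Dx .\tag{C2}$$

Choose $p$ with $d_p\le\mathsf s\le2d_p$, and let $\mathbf P$ project onto the indices $m\le p$. Define $\mathbf b=\mathbf{PaP}$ and $\mathbf B=i\sqrt M(\mathbf b-\mathbf b^T)$. Then $\mathbf B$ is Hermitian and tridiagonal, with norm at most $2M$. From $[\mathbf b,\mathbf b^T]=\mathbf P-(p+1)\mathbf e_p\mathbf e_p^T$ we obtain $i[\mathbf B,\mathbf H]=-\frac12\mathbf P+\mathbf R$, where

$$\mathbf R=\tfrac{p+1}2\,\mathbf e_p\mathbf e_p^T-\tfrac14\sqrt{p(p+1)}\,\big(\mathbf e_{p-1}\mathbf e_{p+1}^T+\mathbf e_{p+1}\mathbf e_{p-1}^T\big).$$

Terms with indices out of range are omitted. Writing $B(x)=x^\dagger\mathbf Bx$, we have

$$B(\mathbf Ux)=B(y)-\tfrac12\mathsf{cs}\,|\mathbf Py|^2+\mathsf{cs}\,y^\dagger\mathbf Ry+\mathsf s^2y^\dagger(\mathbf{HBH}-\mathbf B)y .$$

The last term is at most $CM\mathsf s^2|x|^2$ in modulus. Neighboring $d_m$ differ by a factor of 2, so $|B(y)-B(x)|$ and $\mathsf s|y^\dagger\mathbf Ry|$ are at most $CMx^\dagger\mathbf Dx$. By Eq. (C2), all three errors are at most $CM\ell(x)$.

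Furthermore, $|\mathbf Py|\ge\frac12|\mathbf Px|$. Since $\mathsf c+\mathsf s\ge1$ and $d_m\ge\mathsf s$ for $m>p$, it follows that

$$\mathsf s|x|^2\le\mathsf{cs}\,|\mathbf Px|^2+\mathsf s^2|x|^2+x^\dagger\mathbf Dx\le8[B(x)-B(\mathbf Ux)]+CM\ell(x).$$

Apply this to $\mathbf U^jx$ and sum over $j$. Both terms on the right telescope, which proves Eq. (C1).

By Parseval's identity, the sum in Eq. (10) is at most

$$\int|\tilde\psi|^2\min\Big(L^2,\frac{CM}{|\sin\omega|}\Big)\frac{\mathrm d\omega}{2\pi}\le CM\log L ,$$

because $\tilde\psi$ decays rapidly. The same bound holds for the time derivatives of $\mathbf K^{*j}$. All entries of $\mathbf K^{*j}$ are bounded by $\int|\tilde\psi|\,\mathrm d\omega/2\pi$. ∎

## Appendix D: Construction of the networks

All neurons have $\tau_i=0$ and hazards in $[1,5]$. Populations consist of $n$ neurons with a common hazard $\rho$ and are connected all-to-all with weights of order $1/n$. Their activity is $\rho+\zeta$, where $\zeta$ is the spiking noise. A *linear* population has hazard $3+h$, with $h$ truncated to $[-2,2]$. We write $\mathrm{sat}(h)$ for $h$ truncated to $[0,1]$. Constant offsets are absorbed in the $f_i$.

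Each neuron receives input from a bounded number of populations, so the chains are admissible with $W$ independent of $L$. The graph of populations has no cycles, so stationary inputs give a stationary network.

### 1. Uniform noise bound

Consider processes $X(t)=\sum_i\int q_i(t,t')\,[s_i(t')-\rho_i(t')]\,\mathrm dt'$ with deterministic $q_i$ and $\sum_i\|\partial_tq_i(t,\cdot)\|^2\le C$. We say that $X$ has *level* $v$ if $\sum_i\|q_i(t,\cdot)\|^2\le v$ and $|q_i|\le v$.

**Lemma.** *Let $\Lambda\ge2$, $\Lambda^{-1}\le\delta\le1$ and $v\le c\delta^2/\log\Lambda$. With probability $1-O(\Lambda^{-1})$, any $\Lambda^2$ such processes all stay in $[-\delta,\delta]$ during a given time interval of length $\Lambda^2$.*

*Proof.* A martingale with jumps at most $b$ and predictable variation at most $V$ exceeds $x$ with probability at most $\exp[-x^2/(2V+2bx)]$ [17]. Take a time grid of spacing $\Lambda^{-7}$. For small $c$, the event $|X|>\delta/2$ has probability $O(\Lambda^{-12})$ at each grid point. Chebyshev's inequality gives the same bound for $\int|\dot X|\,\mathrm dt>\delta/2$ on each cell. There are $O(\Lambda^{11})$ events in total. ∎

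### 2. Restoring the signal

We read out at time 0. Fix $\delta\le0.03$. Suppose that each layer $k\ge2$ has a synaptic input $z_k$ such that, for some common phase $\theta$,

$$|z_k(t)-\cos2\pi(t-\theta)|\le2\delta\qquad\text{for }|t|\le2\Delta L .\tag{D1}$$

Put $\xi'=\frac12+\xi/(2\Xi)$, with $\Xi$ chosen below. We add $Q$ data lines, each with one population per layer, of hazard $1+y_k$ and activity $A_k$. Let $\kappa_0$ be a smooth even probability density supported in $[-\frac1{24},\frac1{24}]$, and put $\bar y_k(t)=[\kappa_0*(A_k-1)](t-\Delta)$. Line $q$ is defined by

$$\begin{aligned}y_1&=\mathrm{sat}(Q\xi'-q+1),\\ y_k&=\mathrm{sat}\big(10[\bar y_{k-1}+z_k-1.1]\big),\qquad1<k<L,\\ y_L&=\mathrm{sat}\big(\bar y_{L-1}-1+z_L-\cos\tfrac\pi{12}\big).\end{aligned}$$

For $n\ge C\delta^{-2}\log L$, the lemma gives $|\kappa_0*\zeta|\le\delta$ throughout the window, with probability tending to one. On this event we argue pathwise.

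For $p\in\theta+\mathbb Z$, call the cell $|t-p|\le\frac12$ *off* if $y_k$ vanishes on it. Call it *on* if $y_k=1$ for $|t-p|\le\frac1{12}$. Up to layer $L-1$, both properties pass from cell $p$ to cell $p+\Delta$ of the next layer.

- After an on cell, $\bar y+z\ge\frac12+\cos\frac\pi6-3\delta>1.2$ within $\frac1{12}$ of the center.
- After an off cell, $\bar y\le\delta$ within $\frac14$ of the center, and $z\le2\delta$ in the rest of the cell. In both cases $\bar y+z\le1+3\delta<1.1$.

Let $\chi(t)=\max\{0,\cos2\pi(t-\theta)-\cos\frac\pi{12}\}$, which vanishes farther than $\frac1{24}$ from the cell centers. Up to an error $3\delta$, the function $y_L$ lies between 0 and $\chi$. To the same accuracy, it equals $\chi$ after an on cell and 0 after an off cell.

Let $\mathcal P$ be the union of the $Q$ last populations. Its mean hazard is within $3\delta$ of $1+\alpha(t)\chi(t)$. Here $\alpha$ is within $1/Q$ of the range of $\mathrm{sat}(\xi')$ over the corresponding cell of layer 1.

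Choose a smooth $g_1\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Put $g_0=g_1/\int_0^1\chi\,\mathrm dt$, so that $g_0*\chi=1$, and let $t_L=(L-1)\Delta$. Then

$$\big|[g_0*(A-1)](0)-\mathrm{sat}\,\xi'(-t_L)\big|\le Q^{-1}+C\delta+|(g_0*\zeta)(0)|+\mathrm{osc},$$

where $\mathrm{osc}$ is the oscillation of $\mathrm{sat}(\xi')$ on $[-t_L-2,-t_L+2]$. When the noise bound or Eq. (D1) fails, the left side is at most $C+|(g_0*\zeta)(0)|$. The noise term has mean square $O(1/n)$.

Now set $g=2\Xi g_0$. First choose $\Xi$ so that truncating $\xi$ to $[-\Xi,\Xi]$ causes little mean-square error. Then choose $Q$ large and $\delta$ small. Finally choose the time unit so short that $\langle\mathrm{osc}^2\rangle$ is small, which is possible by continuity. None of these choices depends on $L$. Thus Eq. (8) holds for large $L$, provided that Eq. (D1) holds with probability sufficiently close to one.

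### 3. Proof of Theorem 3(b)

Place stage $k$ of the line (9), made of linear populations, in layer $k$. Its potentials are $\vec h_1=\mathbf e_0\cos2\pi(t-\theta)$ and $\vec h_{k+1}=\mathbf K*(\vec A_k-3)$. As long as no population on which it depends has saturated,

$$\vec h_k=(1-d_0)^{k-1}\mathbf e_0\cos2\pi(t-\theta)+\sum_{j=1}^{k-1}\mathbf K^{*j}*\vec\zeta_{k-j}.\tag{D2}$$

The sum is a martingale integral whether or not saturation occurs. By Appendix C, each component has level $CM^2/n$. For $n=\lceil CM^3/\delta^2\rceil$, the lemma bounds all components by $\delta$ on $|t|\le4\Delta L$, with probability tending to one.

On this event, induction on $k$ shows that Eq. (D2) holds without saturation for $-4\Delta L+2\Delta k\le t\le4\Delta L$. Since $Ld_0\le1/L$, the input $z_k=\mathbf e_0^T\vec h_k$ satisfies Eq. (D1). The width is $(M+1+Q)n=O(\log^4L)$. ∎

### 4. Proof of Theorem 3(c)

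We generate the rhythm by filtering noise. Let $L'=LM^a$ and $n=M^a$, with a large absolute integer $a$. Use an undriven line of $2L'+L$ stages. The first $2L'$ stages run backward from layer $L$ to layer 1, with $2M^a$ stages per layer. Stage $2L'+k$ lies in layer $k$.

Each of the first $L'$ stages also has a source, a Poisson neuron of rate one. Its centered spike train, multiplied by $M^{-2}$, is added to the output of population 0. By Appendix C, the sources contribute noise of level $CM^{-2}$ to every potential, and the line's own noise has level $CM^{2-a}$. As above, with probability tending to one nothing saturates in the relevant window, whose length is $O(L')$.

Let $X_k$ be the linear contribution of the sources to potential 0 of stage $2L'+k$, for $0\le k\le L$. Its transfer functions are $M^{-2}T_j$, where $T_j=\mathbf e_0^T\tilde{\mathbf K}^j\mathbf e_0$ and $L'\le j\le3L'$. We use two estimates.

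First, Eq. (C1) and contractivity show that $CM/|\mathsf s|$ steps of $\mathbf U$ halve every norm. Near multiples of $\pi$ other than $\pm2\pi$, we have $|\tilde\psi|\le1-c$. With $\beta=M^3/L'$ and $\nu=|\omega|-2\pi$, it follows that

$$|T_j|\le Ce^{-cM^2}|\tilde\psi|\qquad\text{for }|\nu|>\beta .\tag{D3}$$

Second, $|\mathbf e_0^T(\tilde{\mathbf K}-\mathbf 1)|\le C(|\nu|+d_0)$. Hence, for all $j,k\ge0$,

$$|T_{j+k}-T_j|\le Ck(|\nu|+d_0).\tag{D4}$$

Since $T_0=1$ and $L'd_0\to0$, Eq. (D4) gives $|T_j|\ge\frac12$ for $|\nu|\le c/L'$. Together with Eq. (D3), this bounds the variance $\Sigma^2$ of $X_0$:

$$cM^{-4}\le\Sigma^2\le CM^{-1}.$$

Each source spike contributes only $O(\beta)=o(\Sigma)$ to $X_0(0)$. By the central limit theorem for Poisson integrals, $X_0(0)/\Sigma$ is asymptotically standard normal. Let $Y=X_0(0)-iX_0(\frac14)$, so that $\langle|Y|^2\rangle=2\Sigma^2$. For a small fixed $r_0$, we then have $r_0\le|Y|/\Sigma\le1/r_0$ with probability as close to one as we wish.

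Consider $X_k(t)-\mathrm{Re}(Ye^{2\pi it})$ for $|t|\le3\Delta L$. Its transfer functions are

$$M^{-2}\big[T_{j+k}e^{i\omega t}-T_j(\cos2\pi t+e^{i\omega/4}\sin2\pi t)\big].$$

The bracket is $O(L\beta)$ for $|\nu|\le\beta$ by Eq. (D4), and is negligible elsewhere by Eq. (D3). The difference therefore has level $CM^{-4}L'\beta(L\beta)^2=CM^{5-2a}$. By the lemma, for $a\ge12$, potential 0 of each of the last $L$ stages is within $O(M^{-a/3})$ of the same sinusoid $\mathrm{Re}(Ye^{2\pi it})$, with probability tending to one.

It remains to normalize the amplitude. In each layer, pass the activity of this population through $J$ linear populations in series, with kernels $2\psi(t-\Delta)$. Choose $J$ so that $r_0/2<2^J\Sigma\le r_0$, which gives $J\le2\log_2M+C$. Errors, including the new spiking noise, grow by at most a fixed power of $M$ that does not depend on $a$. For large $a$, the last potential is therefore

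$$h=R\cos2\pi(t-\theta)+o(1),\qquad r_0^2/2\le R\le1,$$

with the same $R$ and $\theta$ in all layers.

Add a population with hazard $1+\mathrm{sat}(h/\delta')$. This hazard equals $1+\mathbf 1\{\cos2\pi(t-\theta)>0\}$ outside a fraction $O(\delta'/r_0^2)$ of each period. The kernel $\pi\cos(2\pi t)\,g_1(t-\Delta)$ maps this square wave exactly to $\cos2\pi(t-\theta)$. Let $z_k$ be the population's activity filtered by that kernel. For small fixed $\delta'$, the lemma shows that Eq. (D1) holds with the required probability. The width is $O(M^{2a+1})$. ∎

### 5. Sharpness of Eq. (6)

Use two lines of linear populations with $n=\lfloor N/2\rfloor$, both driven by $\cos2\pi t$. Their kernels are $\psi(t-\Delta-1)$ and $\psi(t-\Delta+1)$. Whenever $L-k=2^l$ for an integer $l\ge0$, both populations of layer $k+1$ receive the average activity of layer $k$. Read out the whole last layer with $g=\psi$.

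Without saturation, $g*A$ equals $\cos2\pi t$ plus filtered spiking noise. Noise from a layer with $2^l\le L-k<2^{l+1}$ reaches the output through a transfer function of modulus at most

$$|\tilde\psi|\prod_{j=0}^{l-1}|\cos2^j\omega| .$$

The product of cosines is an average of $2^l$ distinct harmonics, so its square has mean $2^{-l}$ over a period. Each dyadic block of layers thus contributes $O(1/N)$ to the variance.

At fixed $L$, the lemma with $\Lambda=N^2$ bounds the probability of relevant saturation by $O(N^{-2})$. For large $N$ we therefore have $N\sigma^2\le C\log L$, while $|\dot m(\frac14)|\to2\pi$. This completes the proof of Theorem 1. ∎
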